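\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\hz}{\hat{\mathbf{z}}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hZ}{\hat{\mathcal{Z}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Identifying the Latent Space of a Hidden Dynamic Process:\\
A Short Proof by Moments and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal analysis of a noisy time series begins with the recovery of its hidden
state. The main theorem of Fu et al.\ states that three consecutive
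observations determine this state up to an invertible differentiable map. Its
proof, like the proofs of its relatives, rests on the uniqueness of spectral
decompositions of non-self-adjoint operators. We replace that theory by an
induction and the Stone--Weierstrass theorem. We also find that the statement
needs a correction. The spectral proof takes for granted that the true and the
estimated model diagonalize the same operator, and this does not follow from
the listed assumptions. We construct two smooth stationary models that satisfy
all of them and generate the same observed process, but whose states cannot be
matched. Our proof obtains the full conclusion from a weak form of the unstated
premise, and we show that this form is also necessary. It therefore covers every
pair of models for which the original statement is true. For reversible
dynamics, and for linear Gaussian data, the listed assumptions suffice.
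\end{abstract}

\section{Introduction}

Measurements of a climate system are noisy functions of a state that nobody
observes. Before a fitted state $\hz_t$ can be given a physical meaning, one has
to know that it is the true state $\zz_t$ in other coordinates.
\citet[Theorem~3.2, ``Identifiability of Latent Space'']{fu} give such a
guarantee. Under four assumptions A1--A4, they conclude that a model which
reproduces the law of $(\xx_{t-1},\xx_t,\xx_{t+1})$ satisfies
$\hz_t=h_z(\zz_t)$, with $h_z$ invertible and differentiable. Their results on
latent components and on the observed causal graph both start from this
theorem, and it is the one we treat.

The proofs we know of at this generality follow \citet{hs}. They invert an
integral operator, write an observable operator as $LDL^{-1}$ with $D$ a
multiplication, and invoke the uniqueness theory of spectral operators
\citep[Theorem~XV.4.5]{ds}. They then remove the ambiguities of scale and
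order that the decomposition leaves.

None of this machinery is needed. Applying $D$ repeatedly multiplies together
conditional expectations given $\zz_t$. The means of these products are the
moments of the random density $p(\cdot\mid\zz_t)$ of $\xx_t$. The moments
determine the law of that density, and the density is itself a label for the
state.

The short argument also exposes a premise of the long one: the operators
$LDL^{-1}$ built from the two models must agree where both are defined. We
call this \emph{compatibility}. \textbf{We do not prove the theorem from
A1--A4 alone, because in that form it is false} (Theorem~\ref{thm:counter}).
We prove that, under A1--A4, its conclusion holds if and only if the models are
compatible (Theorem~\ref{thm:main}). We then give three situations in which
compatibility is automatic (Proposition~\ref{prop:auto}).

\section{Problem Setup}

\paragraph{Data Generating Process.}
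In \citet{fu}, the state $\zz_t\in\R^{d_z}$ is a Markov chain. The observation
$\xx_t\in\R^{d_x}$ is produced from $\zz_t$ and fresh noise by acyclic
structural equations. Solving all the equations in causal order gives
\begin{equation}\label{eq:dgp}
 \zz_t=G_z(\zz_{t-1},\epsilon^z_t),\qquad \xx_t=G_x(\zz_t,\epsilon^x_t),
\end{equation}
with independent noises. Like the original proof, ours uses only the
consequence that $\xx_{t-1},\xx_t,\xx_{t+1}$ are independent given $\zz_t$.
An \emph{estimated model} is a second model of this kind with the same law of
the three observations. Its objects carry hats.

\paragraph{Technical Notations.}
Let $\cZ\subseteq\R^{d_z}$ be the closed support of $\zz_t$, let $p_z$ be the
density of $\zz_t$, and let $p(\cdot\mid z)$ be the density of $\xx_t$ given
$\zz_t=z$. The operator $L_{b\mid a}u=\int p_{b\mid a}(\cdot\mid a)u(a)\,da$
acts on $L^1$, and we abbreviate $L=L_{\xx_{t+1}\mid\zz_t}$. A \emph{test
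function} is a bounded real Borel function. For test functions
$f,\varphi,g$ on $\R^{d_x}$, put
\[
 a_f(z)=\E[f(\xx_{t-1})\mid\zz_t=z],\quad
 b_\varphi(z)=\E[\varphi(\xx_t)\mid\zz_t=z],\quad
 c_g(z)=\E[g(\xx_{t+1})\mid\zz_t=z].
\]
Inside an expectation, functions of the state are evaluated at $\zz_t$ or
$\hz_t$. By conditional independence, the observed laws agree exactly when
\begin{equation}\label{eq:obs}
 \E[a_f\,b_\varphi\,c_g]=\E[\hat a_f\,\hat b_\varphi\,\hat c_g]
 \qquad\text{for all } f,\varphi,g.
\end{equation}
Fix any countable family $\Phi$ of test functions whose integrals separate
probability laws. The sines and cosines with rational frequencies will do.

A continuous injection from a closed subset of $\R^d$ into a metric space maps
closed sets to $\sigma$-compact sets. Its image and its inverse are therefore
Borel. We use this fact without further comment.

\begin{definition}[Identification]\label{def:id}
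We write $\hz_t=h(\zz_t)$ if $h:\cZ\to\hZ$ is continuous and injective, and
\[
 (\xx_{t-1},\xx_t,\xx_{t+1},h(\zz_t))\overset{d}{=}
 (\hx_{t-1},\hx_t,\hx_{t+1},\hz_t).
\]
\end{definition}

Equivalently, the two models can be placed on one probability space so that
their observations coincide and $\hz_t=h(\zz_t)$ almost surely. An equality of
values has to be understood in this way, since an independent copy of the true
model is also an estimated model. The inverse of $h$ is defined on a set of
probability one. Conditioning on $h(\zz_t)$ is the same as conditioning on
$\zz_t$, so the definition implies
\begin{equation}\label{eq:emit}
 p(\cdot\mid z)=\hat p(\cdot\mid h(z))
\end{equation}
for almost every $z$.

\section{Identification Theory}

\paragraph{Overview of Theory.}
Theorem~\ref{thm:main} is the corrected identifiability theorem. Its proof
uses nothing else in this paper. Proposition~\ref{prop:auto} gives cases in
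which the added condition need not be assumed, and Theorem~\ref{thm:counter}
shows that it cannot be omitted in general.

\subsection{Latent Space Recovery by Moments}

Call test functions $r$ on $\cZ$ and $\hat r$ on $\hZ$ \emph{matched}, written
$r\sim\hat r$, if
\[
 \E[r\,c_g]=\E[\hat r\,\hat c_g]\ \text{ for all } g,
 \qquad\text{that is,}\qquad L(rp_z)=\hat L(\hat r\hat p_z).
\]
The two models are \emph{compatible} if
\begin{equation}\tag{C}\label{eq:C}
 r\sim\hat r\quad\Longrightarrow\quad
 b_\varphi r\sim\hat b_\varphi\hat r\quad\text{for every }\varphi\in\Phi.
\end{equation}
In words, reweightings of the two states that give the same distribution of
$\xx_{t+1}$ also give the same joint statistics of $\xx_t$ and $\xx_{t+1}$.

\begin{theorem}[Identifiability of Latent Space]\label{thm:main}
Let the true and the estimated model each satisfy A1--A3, and let the pair
satisfy A4.
\begin{itemize}[leftmargin=2.2em]
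\item[A1] The joint, marginal and conditional densities of $(\xx_t,\zz_t)$ are
bounded and continuous.
\item[A2] $L_{\xx_{t+1}\mid\zz_t}$ and $L_{\xx_{t-1}\mid\xx_{t+1}}$ are
bounded injections.
\item[A3] The map $z\mapsto p(\cdot\mid z)$ is injective on $\cZ$.
\item[A4] There are a functional $F$ on probability laws and a differentiable
map $h_z:\R^{d_z}\to\R^{d_z}$ such that $F[p(\cdot\mid z)]=h_z(z)$ on $\cZ$ and
$F[\hat p(\cdot\mid w)]=w$ on $\hZ$.
\end{itemize}
Then the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item If \eqref{eq:C} holds, then $\hz_t=h_z(\zz_t)$, and \eqref{eq:emit} holds
with $h=h_z$ at every $z\in\cZ$. If A4 also holds with the models exchanged,
then $h_z:\cZ\to\hZ$ is a bijection with a differentiable inverse.
\item Conversely, if $\hz_t=h(\zz_t)$ for some $h$, then \eqref{eq:C} holds.
\end{enumerate}
\end{theorem}

\paragraph{Discussion on Assumptions.}
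A1--A4 are the assumptions of \citet{fu}. In A4 we have written out that $F$
returns the label of the estimated state. Their proof uses $F$ in this way,
and without that clause a constant functional would satisfy A4.

Condition \eqref{eq:C} is absent from their statement but present in their
proof. Let $D_x$ be multiplication by $p(x\mid\cdot)$. The estimated model
enters that proof as a second diagonalization of one operator:
\begin{equation}\label{eq:same}
 LD_xL^{-1}=\hat L\hat D_x\hat L^{-1}.
\end{equation}
Apply both sides to $L(rp_z)=\hat L(\hat r\hat p_z)$ and integrate against
$\varphi(x)\,dx$. The result is \eqref{eq:C}. So \eqref{eq:C} asks for no more
than agreement of the two sides where both are defined. It requires neither
equal domains nor bounded operators.

\paragraph{Proof Sketch and Contributions.}
The data give $a_f\sim\hat a_f$, and \eqref{eq:C} lets us multiply by any
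number of factors $b_\varphi$. Hence the bounded random sequences
$(b_\varphi(\zz_t))_{\varphi\in\Phi}$ and
$(\hat b_\varphi(\hz_t))_{\varphi\in\Phi}$ have the same mixed moments, and so
the same law. By A3 each sequence encodes its state, and by A4 the resulting
correspondence of states is $h_z$. Appendix~\ref{app:main} gives the complete
proof. It inverts no operator and uses no spectral theory. There are no
eigenfunctions to normalize and no repeated eigenvalues to separate.

\subsection{When Compatibility Is Automatic}

\begin{proposition}[Sufficient Conditions]\label{prop:auto}
Under A1--A4, the conclusions of Theorem~\ref{thm:main}(i), and hence also
\eqref{eq:C}, hold in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item \emph{Reversibility.} In each model, $\xx_{t-1}$ and $\xx_{t+1}$ have the
same conditional law given the state at time $t$.
\item \emph{Bridge functions.} There is a class $\mathcal G$ of test functions
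that separates finite signed measures and has this property: for all
$f\in\mathcal G$ and $\varphi\in\Phi$, some $f'\in\mathcal G$ satisfies
\[
 \E[f(\xx_{t-1})\varphi(\xx_t)\mid\xx_{t+1}]=\E[f'(\xx_{t-1})\mid\xx_{t+1}].
\]
\item \emph{Bounded observable operator.} $L_{\xx_{t-1}\mid\zz_t}$ is injective
in each model, and for every $\varphi\in\Phi$ there is $\kappa_\varphi<\infty$
such that, for all test functions $f$,
\[
 \bigl\|\E[f(\xx_{t-1})\varphi(\xx_t)\mid\xx_{t+1}]\bigr\|_1
 \le\kappa_\varphi\bigl\|\E[f(\xx_{t-1})\mid\xx_{t+1}]\bigr\|_1 .
\]
\end{enumerate}
\end{proposition}

\paragraph{Discussion on Assumptions.}
Case (a) applies when both latent chains are stationary and reversible. Case
(b) concerns the observed law alone. It holds if the true model is jointly
Gaussian and the regression of $\xx_{t-1}$ on $\zz_t$ has full column rank. The
estimated model may then be fully nonparametric. The inequality in (c) says
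that the operator diagonalized by \citet{fu}, integrated against $\varphi$, is
bounded on $L^1$. The proofs are in Appendix~\ref{app:auto}.

\subsection{Compatibility Cannot Be Dropped}

\begin{theorem}[Insufficiency of A1--A4]\label{thm:counter}
There are two stationary models of the form \eqref{eq:dgp}, with $d_x=d_z=1$,
$\cZ=\hZ=\R$ and smooth mechanisms, that have the following properties.
\begin{enumerate}[label=(\roman*)]
\item Their entire observed processes have the same law.
\item Each satisfies A1--A3, has $L_{\xx_{t-1}\mid\zz_t}$ injective, and is
Markov and faithful to its graph. A4 holds in both directions.
\item $p(\cdot\mid z)\ne\hat p(\cdot\mid w)$ for all $z,w\in\R$. By
\eqref{eq:emit}, no $h$ satisfies $\hz_t=h(\zz_t)$.
\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch.}
We define one transition kernel and one emission kernel on the circle. The two
models are their restrictions to opposite half circles, each weighted by
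$\frac12|\cos\theta|$. The two weights differ by $\frac12\cos\theta$, which
only the frequencies $\pm1$ can detect. Each state appears in three factors of
the likelihood, and we give these factors frequencies that never add up to
$\pm1$. Long blocks of consecutive frequencies still keep every operator
injective on a half circle. Appendix~\ref{app:counter} gives the details.

\section{Related Work}

With finitely many states, identification from three views follows from
uniqueness of tensor decompositions \citep{kruskal,amr}, and this covers hidden
Markov models \citep{gcr}. \citet{hs} introduced the operator argument for
continuous states, which \citet{zheng} and \citet{fu} brought to representation
learning. \citet{li} extend it to misspecified models under the assumption that
the operators are bounded below. Our example also satisfies the hypotheses of
the normalization-free versions of the Hu--Schennach theorem stated by
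\citet[Section~2]{deaner} and \citet[Section~3.2]{zheng}, so these need a
further condition too. We make no claim about versions with a particular
normalization, such as mean-zero measurement error.

Our ingredients have precedents. That a random measure is determined in law by
its moments is the classical uniqueness argument in de Finetti's theorem.
Products of observable operators are the basis of the work of \citet{jaeger}
and \citet{hkz}. The equation in Proposition~\ref{prop:auto}(b) is a bridge
equation of the kind used by \citet{miao}. The closest recent work concerns
exchangeable observations. There \citet{newman} uses moment operators and
intertwining to determine the mixing law from a few coordinates, recovering
finite-mixture results of \citet{vs}. An isometry argument like our proof of
Proposition~\ref{prop:auto}(a) appears, for grouped samples, in
\citet[Proposition~A.16]{overlap}. We have not seen the equivalence in
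Theorem~\ref{thm:main} or the example in Theorem~\ref{thm:counter} elsewhere.

\section{Conclusion, Limitation, and Future Work}

Under A1--A4, the latent space is identified exactly when the two models are
compatible, and the proof needs only moments. \textbf{Limitation and future
work.} Compatibility is a hypothesis that the printed theorem does not list,
and in general it concerns a pair of models. Among our sufficient conditions,
only the existence of bridge functions depends on the data alone. Weaker
conditions of that type would be useful for irreversible systems. We have not
re-examined the later theorems of \citet{fu} on causal graphs.

\appendix
\section{Theorem Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of (i)]
Let $J=(b_\varphi)_{\varphi\in\Phi}$ and
$\hat J=(\hat b_\varphi)_{\varphi\in\Phi}$. Both take values in the compact
metrizable space $\prod_{\varphi\in\Phi}[-\|\varphi\|_\infty,\|\varphi\|_\infty]$.
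They are continuous by A1 and Scheff\'e's lemma, and injective by A3.

\emph{Moments.} Equation \eqref{eq:obs} with $\varphi=1$ says that
$a_f\sim\hat a_f$. Applying \eqref{eq:C} $n$ times gives
\begin{equation}\label{eq:mom}
 \E[a_fc_g\,b_{\varphi_1}\cdots b_{\varphi_n}]
 =\E[\hat a_f\hat c_g\,\hat b_{\varphi_1}\cdots\hat b_{\varphi_n}]
 \qquad(n\ge0,\ \varphi_i\in\Phi).
\end{equation}
So the identity
\begin{equation}\label{eq:H}
 \E[a_fc_g\,H(J)]=\E[\hat a_f\hat c_g\,H(\hat J)]
\end{equation}
holds for every polynomial $H$ in finitely many coordinates. By
Stone--Weierstrass it holds for every continuous $H$. Each side integrates $H$
against a finite signed measure, so it holds for every bounded Borel $H$.

\emph{Labels.} Taking $f=g=1$ shows that $J(\zz_t)$ and $\hat J(\hz_t)$ have
the same law. Hence, for almost every $z$, there is $w\in\hZ$ with
$J(z)=\hat J(w)$, that is, $p(\cdot\mid z)=\hat p(\cdot\mid w)$. Applying $F$
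gives $w=h_z(z)$. The set of $z\in\cZ$ with $h_z(z)\in\hZ$ and
$J(z)=\hat J(h_z(z))$ is closed and has probability one, so it is all of $\cZ$.
Thus \eqref{eq:emit} holds everywhere, and $h_z$ is injective on $\cZ$ because
$J$ is.

\emph{Joint law.} Let $\varphi$ and $k$ be arbitrary test functions of the
observation and of the estimated state. Since $\hat J$ has a Borel inverse,
$\hat b_\varphi k=H\circ\hat J$ for some bounded Borel $H$. By the previous
step, $H\circ J=b_\varphi\cdot(k\circ h_z)$. Now \eqref{eq:H} reads
\[
 \E[f(\xx_{t-1})\varphi(\xx_t)g(\xx_{t+1})\,k(h_z(\zz_t))]
 =\E[f(\hx_{t-1})\varphi(\hx_t)g(\hx_{t+1})\,k(\hz_t)],
\]
which proves $\hz_t=h_z(\zz_t)$.

Identity \eqref{eq:mom} is symmetric in the two models. If A4 also holds with
the models exchanged, we therefore get a differentiable $\hat h:\hZ\to\cZ$ with
$\hat J=J\circ\hat h$. Since $J$ and $\hat J$ are injective, $\hat h$ is the
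two-sided inverse of $h_z$.
\end{proof}

\begin{proof}[Proof of (ii)]
Definition~\ref{def:id} gives $k\circ h\sim k$ for every test function $k$ on
$\hZ$. If $r\sim\hat r$, then $L((r-\hat r\circ h)p_z)=0$, so
$r=\hat r\circ h$ almost surely by A2. By \eqref{eq:emit},
$b_\varphi r=(\hat b_\varphi\hat r)\circ h$ almost surely, and this function is
matched with $\hat b_\varphi\hat r$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:auto}}\label{app:auto}

Injectivity of $L$ implies that an integrable $r(\zz_t)$ with $\E[rc_g]=0$ for
all $g$ vanishes almost surely.

\paragraph{Case (a).}
Here $a_f=c_f$ and $\hat a_f=\hat c_f$. By A2, the functions $c_g$ and
$\hat c_g$ are dense in the $L^2$ spaces of their states. By \eqref{eq:obs}
with $\varphi=1$, the map $c_g\mapsto\hat c_g$ preserves inner products. It is
therefore well defined and extends to a unitary map $W$, and $r\sim\hat r$
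means $\hat r=Wr$. Given such a pair, choose $c_{f_n}\to r$ in $L^2$. Then
$\hat c_{f_n}\to\hat r$, and the limit of \eqref{eq:obs} is
$\E[b_\varphi rc_g]=\E[\hat b_\varphi\hat r\hat c_g]$. This is \eqref{eq:C}.

\paragraph{Case (b).}
The bridge equation gives $\E[(a_fb_\varphi-a_{f'})c_g]=0$ for all $g$, so
$a_fb_\varphi=a_{f'}$ almost surely. The equation involves only the observed
law, so also $\hat a_f\hat b_\varphi=\hat a_{f'}$, with the same $f'$. By
iteration, for $f\in\mathcal G$ the two sides of \eqref{eq:mom} are
$\E[a_{f''}c_g]$ and $\E[\hat a_{f''}\hat c_g]$ for a single
$f''\in\mathcal G$. They agree by \eqref{eq:obs}. Since $\mathcal G$ separates
finite signed measures, \eqref{eq:mom} holds for all $f$. The proof of
Theorem~\ref{thm:main}(i) used \eqref{eq:C} only to obtain \eqref{eq:mom}.

For the Gaussian example, let $A$ and $B$ be the regression matrices of
$\xx_{t-1}$ and $\xx_t$ on $\zz_t$. For $f=e^{i\eta\cdot x}$ and
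$\varphi=e^{i\xi\cdot x}$, the functions $a_f$ and $b_\varphi$ are nonzero
multiples of $e^{i\eta\cdot Az}$ and $e^{i\xi\cdot Bz}$. Since $A$ has full
column rank, some $\eta'$ solves $A^\top\eta'=A^\top\eta+B^\top\xi$. Then
$a_fb_\varphi=a_{f'}$ for a multiple $f'$ of $e^{i\eta'\cdot x}$, and
conditioning on $\xx_{t+1}$ gives the bridge equation. By linearity and passage
to real parts, (b) holds with $\mathcal G$ the span of all sines and cosines,
and $\Phi$ those with rational frequencies.

\paragraph{Case (c).}
Let $Rr=\E[r(\zz_t)\mid\xx_{t+1}=\cdot\,]$, and define $\hat R$ likewise. These
are $L^1$ contractions into the same space, and $r\sim\hat r$ means
$Rr=\hat R\hat r$. By \eqref{eq:obs}, $Ra_f=\hat R\hat a_f$ and
$R(b_\varphi a_f)=\hat R(\hat b_\varphi\hat a_f)$. The assumed inequality,
applied to $f-f'$, is therefore
\[
 \|R(b_\varphi a_f)-\hat R(\hat b_\varphi\hat a_{f'})\|_1
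 \le\kappa_\varphi\|Ra_f-\hat R\hat a_{f'}\|_1 .
\]
By injectivity of $L_{\xx_{t-1}\mid\zz_t}$ and Hahn--Banach, the $a_f$ are
dense in the $L^1$ space of the state, and so are the $\hat a_{f'}$. Given
$r\sim\hat r$, let $a_f\to r$ and $\hat a_{f'}\to\hat r$. The right side tends
to zero, so $R(b_\varphi r)=\hat R(\hat b_\varphi\hat r)$. This is
\eqref{eq:C}. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

On the circle $\mathbb T=\R/2\pi\mathbb Z$, let $I_+=[-\pi/2,\pi/2]$ and
$I_-=I_++\pi$. Let $\mu_\pm$ be the probability measure
$\frac12|\cos\theta|\,d\theta$ on $I_\pm$. For continuous $\psi$,
\begin{equation}\label{eq:cos}
 \int\psi\,d\mu_+-\int\psi\,d\mu_-
 =\frac12\int_{\mathbb T}\psi(\theta)\cos\theta\,d\theta .
\end{equation}
This is zero whenever the Fourier coefficients of $\psi$ at $\pm1$ vanish.

\paragraph{Step 1: three sets of frequencies.}
We use Runge's theorem: a function holomorphic near a compact set
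$K\subset\mathbb C$ with connected complement is a uniform limit of polynomials
on $K$. Apply it to $\zeta^{m-N}$ on a closed half circle and multiply by
$\zeta^N$. It follows that, on $I_+$ and on $I_-$ separately, every
$e^{im\theta}$ is a uniform limit of combinations of the $e^{in\theta}$ with
$n\ge N$.

Put $M_0=0$. For $k\ge1$, put $N_k=2M_{k-1}+2$. Choose $M_k>N_k$ so that, on
each of $I_\pm$, every $e^{im\theta}$ with $|m|\le k$ is uniformly within $1/k$
of the span of $\{e^{in\theta}:N_k\le n\le M_k\}$. For $j=0,1,2$, set
\[
 \Lambda_j=\{0\}\cup\bigcup_{k\equiv j\ (\mathrm{mod}\ 3)}
 \{n\in\mathbb Z:N_k\le|n|\le M_k\}.
\]
These sets have two properties.
\begin{itemize}[leftmargin=2.8em]
\item[(P1)] \emph{If $n_j\in\Lambda_j$, then $n_0+n_1+n_2\ne\pm1$.} Suppose
the terms are not all zero, and let the largest in absolute value lie in block
$k$. The other two are zero or lie in earlier blocks. So the sum has absolute
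value at least $N_k-2M_{k-1}=2$.
\item[(P2)] \emph{For each $j$, a finite signed measure on $I_+$, or on $I_-$,
that annihilates $e^{in\theta}$ for all $n\in\Lambda_j$ is zero.} By the choice
of the $M_k$, it annihilates every $e^{im\theta}$.
\end{itemize}

\paragraph{Step 2: the two models.}
List the functions $\cos n\theta$ and $\sin n\theta$ with $0<n\in\Lambda_0$.
Subtract from each its mean, which by \eqref{eq:cos} is the same under $\mu_+$
and $\mu_-$. Multiply the $\ell$-th function by a positive constant so that its
modulus is at most $2^{-\ell-1}$ on the strip $|\operatorname{Im}\theta|\le1$.
Call the results $u_1,u_2,\dots$. Construct $v_\ell$ from $\Lambda_1$ and
$w_\ell$ from $\Lambda_2$ in the same way. For $\theta,\theta'\in\mathbb T$ and
$x\in[0,1]$, define
\[
 q(\theta,\theta')=1+\sum_{\ell\ge1}u_\ell(\theta)v_\ell(\theta'),\qquad
 \rho(\theta,x)=1+\sum_{\ell\ge1}w_\ell(\theta)\cos(\ell\pi x).
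\]
Both functions are smooth and take values in $[\frac12,\frac32]$. Each
integrates to one in either argument, against $\mu_\pm$ for an angle and
Lebesgue measure for $x$.

In model $\pm$, let $(\theta_t)$ be the stationary chain with marginal
$\mu_\pm$ and transition $q(\theta,\theta')\mu_\pm(d\theta')$. Draw $x_t$ from
the density $\rho(\theta_t,\cdot)$, and let the state be $z_t=\tan\theta_t$.
The tangent is a diffeomorphism from the interior of either half circle onto
$\R$, and $z_t$ has density $\frac12(1+z^2)^{-3/2}$ in both models. Together
with the bounds on $q$ and $\rho$, this gives A1. The transition and emission
densities are smooth and positive. Their conditional quantile functions
therefore give smooth mechanisms \eqref{eq:dgp}, with noises uniform on
$(0,1)$.

\paragraph{Step 3: the observed laws agree.}
The density of $(x_1,\dots,x_T)$ in model $\pm$ is
\[
 \int\prod_{s=1}^{T-1}q(\theta_s,\theta_{s+1})\prod_{s=1}^{T}\rho(\theta_s,x_s)
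 \;\mu_\pm(d\theta_1)\cdots\mu_\pm(d\theta_T).
\]
Fix all the angles but $\theta_s$, anywhere on $\mathbb T$. The factors that
contain $\theta_s$ are $q(\theta_s,\theta_{s+1})$, $q(\theta_{s-1},\theta_s)$
and $\rho(\theta_s,x_s)$, where a missing factor at an endpoint counts as $1$.
They are uniform limits of trigonometric polynomials with frequencies in
$\Lambda_0$, $\Lambda_1$ and $\Lambda_2$ respectively. By (P1) and
\eqref{eq:cos}, their product has the same integral under $\mu_+$ and $\mu_-$.
Replacing $\mu_+$ by $\mu_-$ one coordinate at a time proves (i).

\paragraph{Step 4: the operators are injective.}
Fix one model, and write $\sigma(\psi)=\int\psi\,d\sigma$. The forward
transition sends a finite signed measure $\sigma$ on $I_\pm$ to the measure
with $\mu_\pm$-density
\[
 \sigma(1)+\sum_\ell\sigma(u_\ell)\,v_\ell(\theta').
\]
The coefficients are bounded, so this function is holomorphic for
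$|\operatorname{Im}\theta'|<1$. If it vanishes on $I_\pm$, it vanishes on
$\mathbb T$. The nonconstant parts of the $v_\ell$ are nonzero multiples of
distinct sines and cosines. Hence every $\sigma(u_\ell)$ is zero, and then so
is $\sigma(1)$. By (P2), $\sigma=0$. Exchanging $u$ and $v$ treats the backward
transition.

The passage from $x_t$ to $\theta_t$ gives the $\mu_\pm$-density
$\sigma(1)+\sum_\ell\sigma(\cos\ell\pi x)\,w_\ell(\theta)$. The same argument
applies, with (P2) replaced by the fact that the $\cos\ell\pi x$, $\ell\ge0$,
span a dense subspace of $C[0,1]$. The passage from $\theta_t$ to $x_t$ gives
the density $\sigma(1)+\sum_\ell\sigma(w_\ell)\cos\ell\pi x$. If this vanishes,
orthogonality of the cosines and (P2) give $\sigma=0$.

The sequence $x_{t-1},\theta_{t-1},\theta_t,\theta_{t+1},x_{t+1}$ is Markov in
both directions. So $L_{x_{t+1}\mid z_t}$, $L_{x_{t-1}\mid z_t}$ and
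$L_{x_{t-1}\mid x_{t+1}}$ are compositions of these four injections, up to the
change of variable $z=\tan\theta$. They are contractions on $L^1$, and A2
follows.

\paragraph{Step 5: the emission densities are all different.}
The function $\rho(\theta,\cdot)$ determines every $w_\ell(\theta)$. It thus
determines $e^{iN_2\theta}$ and $e^{i(N_2+1)\theta}$, and hence $\theta$. So
$\theta\mapsto\rho(\theta,\cdot)$ is injective on the whole circle. This gives
A3, and it gives (iii) because the two open half circles are disjoint. It also
shows that $F[\rho(\theta,\cdot)]=\tan\theta$ is well defined for
$\cos\theta\ne0$. With this $F$, A4 holds in both directions, with $h_z$ the
identity.

\paragraph{Step 6: faithfulness.}
On any time window, the graph with edges $z_s\to z_{s+1}$ and $z_s\to x_s$ is a
tree without colliders, and the law factorizes over it. Two nodes are
$d$-connected given a set $S$ exactly when the path between them avoids $S$.
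For such a path, fix the values on $S$ and integrate out the remaining nodes
off the path. This leaves a bounded positive factor at each node of the path.
The conditional joint density of the two endpoints is thus the kernel of a
composition of injections from Step~4 and multiplications by positive
functions. That composition is injective on an infinite-dimensional space, so
it does not have rank one. Hence the endpoints are dependent given $S$. This
completes (ii). \qed

\subsection{Comparison with the Existing Proof}

Put $K=L_{\zz_t\mid\xx_{t-1}}$. The data give $LK=\hat L\hat K$ and
$LD_xK=\hat L\hat D_x\hat K$. They therefore give \eqref{eq:same} on the range
of $LK$. The proof in \citet[Appendix~A.2]{fu} infers from A1 that the
resulting operator is bounded, and treats both sides of \eqref{eq:same} as its
spectral decomposition.

A1 bounds $D_x$, but $L^{-1}$ is always unbounded on $L^1$ for a continuous
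state. To see this, let $r_n(z)=\cos(nz_1)$. Then $\|L(r_np_z)\|_1\to0$ by the
Riemann--Lebesgue lemma and dominated convergence, whereas
$\liminf\|r_np_z\|_1\ge\frac12$. So A1 supplies no continuity with which to
extend \eqref{eq:same} beyond the range of $LK$, and
Theorem~\ref{thm:counter} shows that the extension can fail.
Table~\ref{tab:compare} compares the two arguments once that premise is made
explicit.

\begin{table}[h]
\centering\small
\caption{The spectral proof and the moment proof.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
Step & Spectral proof & Appendix~\ref{app:main}\\
\midrule
Premise & \eqref{eq:same} with a bounded operator & \eqref{eq:C}, which is necessary\\
Operators inverted & $L$ and $LK$ & None\\
Uniqueness & Theory of spectral operators & Stone--Weierstrass\\
Scale and order & Resolved in separate steps & Do not arise\\
Injectivity of $L_{\xx_{t-1}\mid\xx_{t+1}}$ & Used & Not used\\
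\bottomrule
\end{tabular}
\end{table}

\end{document}
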